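# A SHORT PROOF OF HARTIGAN'S BOUND FOR LINEAR ESTIMATORS IN CHANGE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

Uncorrelated observations of unit variance are made at an even number $n$ of sites on a circle. Their means are $\frac12\Delta$ on an unknown half of the circle and $-\frac12\Delta$ on the other half, with $\Delta>0$. Hartigan proved that every linear estimator has, for some position of the halves, an expected sum of squared errors exceeding $\frac12 n(1+n/\Delta^2)^{-1/2}-1$. We obtain a slightly stronger inequality, for all such $n$ and $\Delta$, from a telescoping sum in the bias at one site. No eigenvalues or integrals are needed. The argument also determines the minimax linear risk to within 1, both on the circle and for a single jump between $-\frac12\Delta$ and $\frac12\Delta$, in either direction, on a line.

**1. Introduction.** Let $\mathbf X$ be a random vector of length $n$, with mean $\theta$ and identity covariance matrix. A real $n\times n$ matrix $T$ gives the linear estimator $T\mathbf X$. Its risk, the expected sum of squared errors, is

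$$M(T,\theta)=\sum_{i,k}T_{ik}^2+|T\theta-\theta|^2 .$$

The minimax linear risk over a set $S$ of means is $M(S)=\inf_T\sup_{\theta\in S}M(T,\theta)$.

The main result of Hartigan (1994), his Theorem 1, is an explicit lower bound, of order $\sqrt n$ for fixed $\Delta$, when $S$ consists of the rotations of a step function on a circle. His proof finds the best linear estimator under the uniform prior on $S$ and expresses its risk as a trace. It then computes the prior covariance matrix, diagonalizes it by Fourier analysis, compares the resulting trigonometric sum with an integral, and evaluates the integral.

The failure of linear methods at discontinuities has been studied in several other settings: see Korostelev and Tsybakov (1993) for images, Donoho and Johnstone (1998) for functions of bounded variation, Arias-Castro and Donoho (2009) for moving averages, and Hayakawa and Suzuki (2020) for step functions, treated through their convex hull. These works concern rates of convergence. For the inequality at each $n$ and $\Delta$, I know of no earlier proof besides Hartigan's.

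We keep his first step, which replaces the largest risk by the average risk, and dispense with the others. We look at one row of $T$ and follow its bias as the change points move. The increments of the bias are controlled by the weights in the row, and the inequality $x^2+y^2\ge2|xy|$ then bounds the risk below by a telescoping sum.

Both devices are familiar elsewhere. Bounding a variance by the rate of change of a bias goes back to Hodges and Lehmann (1951); see also Derumigny and Schmidt-Hieber (2023). The telescoping step is the usual proof of Agmon's inequality in one dimension, and is also associated with the phase transition energies of Modica and Mortola (1977). Ilyin, Laptev and Zelik (2014) obtain sharp discrete inequalities of Agmon's type from Green's functions. No result of these papers is assumed here.

Section 2 contains the whole proof, and applies the bound to a single change point. The other two sections are supplements. Section 3 constructs an estimator whose risk is within 1 of the bound. Section 4 shows that Hartigan's extension to two dimensions does not hold as stated. His results on least squares and adaptive estimators are not considered.

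**2. The circular change point problem.** Let $n=2m$ and $\Delta>0$, and read all indices modulo $n$. The set $S$ consists of the $n$ vectors

$$\theta^J_i=\begin{cases}+\frac12\Delta,& J<i\le J+m,\\[2pt] -\frac12\Delta,& J+m<i\le J+n.\end{cases}$$

A half turn reverses the sign of $\theta^J$, and a single step alters just two of its coordinates. With $e_k$ the $k$th unit vector,

$$\theta^{J+m}=-\theta^J,\qquad \theta^{J-1}-\theta^J=\Delta(e_J-e_{J+m}).\tag{1}$$

THEOREM 1. *Let $n=2m$, $\Delta>0$ and $c=(1+n/\Delta^2)^{1/2}$. If $\mathbf X$ has identity covariance matrix, then every linear estimator $T\mathbf X$ satisfies*

$$\sup_{\theta\in S}M(T,\theta)\ \ge\ \frac mc-\frac m{m+c}\ >\ \frac{\frac12n}{(n/\Delta^2+1)^{1/2}}-1 .$$

PROOF. Fix a site, and let $R$ be the mean squared error there, averaged over $S$. Since $S$ is invariant under rotation, we may number the sites so that this one is $m$. Let $t$ be the corresponding row of $T$, and put

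$$b_J=t\cdot\theta^J-\theta^J_m,\qquad d_J=t_J-t_{J+m}.$$

By (1), the biases $b_J$ satisfy $b_{J+m}=-b_J$ and

$$b_{J-1}-b_J=\begin{cases}\Delta d_J,&1\le J<m,\\ \Delta(d_m-1),&J=m.\end{cases}\tag{2}$$

Since $t_J^2+t_{J+m}^2\ge\frac12d_J^2$,

$$nR=\sum_{J=1}^n\big(b_J^2+nt_J^2\big)\ \ge\ \sum_{J=1}^m w_J,\qquad\text{where } w_J=b_{J-1}^2+b_J^2+md_J^2 .\tag{3}$$

For $J<m$, use (2) and $m=\frac12(c^2-1)\Delta^2$ to write

$$w_J=\tfrac12(b_{J-1}+b_J)^2+\tfrac12c^2(b_{J-1}-b_J)^2\ \ge\ c\,\big|b_{J-1}^2-b_J^2\big|.\tag{4}$$

The average of $b_0^2,\dots,b_{m-1}^2$ is at most $R$, so $b_K^2\le R$ for some $0\le K<m$. Telescoping on each side of $K$ gives

$$\sum_{J=1}^{m-1}w_J\ \ge\ c(b_0^2-b_K^2)+c(b_{m-1}^2-b_K^2)\ \ge\ c(b_m^2+b_{m-1}^2)-2cR .$$

Now add $w_m$. By (2), $b_{m-1}^2+b_m^2\ge\frac12\Delta^2(1-d_m)^2$, and so

$$(n+2c)R\ \ge\ (c+1)(b_{m-1}^2+b_m^2)+md_m^2\ \ge\ m\left[\frac{(1-d_m)^2}{c-1}+d_m^2\right]\ \ge\ \frac mc ,$$

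the bracket being least at $d_m=1/c$.

This holds at each of the $n$ sites. The average of $M(T,\theta)$ over $S$ is therefore at least

$$\frac{nm}{c(n+2c)}=\frac mc-\frac m{m+c}>\frac mc-1.\qquad\square$$

The proof shows where the risk is incurred. When a change point crosses the site, the quantity to be estimated jumps by $\Delta$. Unless the weights are large, the expected estimate cannot follow, and a bias appears. By (4), any later reduction in the squared bias costs at least $c$ times its size, whether it is made quickly or slowly. The term $-1$ allows for the part of the bias that is never removed.

We turn to a single change point on a line, with $n$ of either parity. Let $S_1$ consist of the vectors whose first $J$ coordinates are $-\frac12\Delta$ and whose other coordinates are $\frac12\Delta$, for $1\le J\le n$, together with their negatives. Hartigan closes the line into a circle by appending $-\theta$ to $\theta$. We do the same, but normalize: let $Q$ be the $2n\times n$ matrix with $Q\theta=(\theta,-\theta)/\sqrt2$. It maps $S_1$ onto the circular family with $2n$ sites and jump $\Delta/\sqrt2$. Since $Q'Q=I$, we have $M(T,\theta)=M(QTQ',Q\theta)$, and Theorem 1 gives

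$$M(S_1)>\frac{n}{(1+4n/\Delta^2)^{1/2}}-1.\tag{5}$$

Hartigan's bound for this problem has leading term $\frac12n(1+2n/\Delta^2)^{-1/2}$, which is smaller by a factor of at least $\sqrt2$.

**3. A nearly minimax linear estimator.** There is equality in (4) when the ratio of successive biases is $r$ or $1/r$, where $r=(c-1)/(c+1)$. We may use this to choose the biases first and recover the weights from them. The result sharpens the estimate $|M(S)-m/c|\le1$, which Hartigan obtains in the course of his proof.

THEOREM 2. *Under the assumptions of Theorem 1,*

$$\frac mc-1<M(S)<\frac mc .$$

PROOF. The lower bound follows from Theorem 1. For the upper bound, put $\beta=-\Delta(c-1)/(2c)$, and prescribe

$$b_J=\beta\,r^{\min(J,\,m-1-J)}\quad(0\le J<m),\qquad b_m=-\beta .$$

Define $d_1,\dots,d_m$ by (2), so that $d_m=1/c$, and take $t_J=-t_{J+m}=\frac12d_J$ for $1\le J\le m$. The equations (2) and $b_m=-b_0$ determine $b_0,\dots,b_m$ uniquely from the $d_J$. Hence the prescribed numbers are the biases of the row $t$ at site $m$. With these weights, (3) is an equality.

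So is (4), except at $J=m/2$ when $m$ is even. There $w_J=2\gamma$, where $\gamma=\min_J b_J^2>0$. The squared biases fall from $\beta^2$ to $\gamma$ and rise again to $\beta^2$, so for either parity of $m$,

$$\sum_{J=1}^{m-1}w_J\le2c(\beta^2-\gamma)+2\gamma<2c\beta^2 .$$

Adding $w_m=2\beta^2+m/c^2$ gives

$$nR<2(c+1)\beta^2+\frac m{c^2}=\frac{m(c-1)}{c^2}+\frac m{c^2}=\frac mc .$$

Let $T$ be the circulant matrix whose $m$th row is $t$. It commutes with rotations, so its risk is constant on $S$ and equal to $nR$. $\square$

The upper bound also passes to the line. Neither $Q$ nor $Q'$ increases length, so $M(Q'UQ,\theta)\le M(U,Q\theta)$ for every $2n\times2n$ matrix $U$. Thus $M(S_1)<n(1+4n/\Delta^2)^{-1/2}$, and (5) is within 1 of the minimax linear risk.

**4. Block images on the torus.** Hartigan's Theorem 4 concerns the $n\times n$ images $\theta^{IJ}_{ij}=2\theta^I_i\theta^J_j/\Delta$, and asserts a lower bound of order $n^{3/2}$ for fixed $\Delta>0$. That order is too large, as is shown by a standard moving average calculation [compare Arias-Castro and Donoho (2009), Theorem 3.1].

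Estimate each pixel by the average over the square of side $2h+1\le n$ centred on it, wrapping at the edges. The variances sum to $n^2/(2h+1)^2$. The bias vanishes outside at most $4h$ rows and $4h$ columns, and never exceeds $\Delta$ in absolute value. For even $n\ge4$, the choice $h=\lfloor n^{1/3}\rfloor$ gives

$$M(T,\theta^{IJ})\le\frac{n^2}{(2h+1)^2}+8hn\Delta^2\le(1+8\Delta^2)\,n^{4/3}$$

for all $I$ and $J$, which contradicts the asserted bound when $n$ is large.

The discrepancy arises where his proof substitutes into the one-dimensional bound. In his notation, the term $n(1-\cos Iw)/8\Delta^2$ under the square root should be $n^2(1-\cos Iw)/8\Delta^2$. His Theorem 1 is unaffected.
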